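# Decentralized Acceleration in $\ell_p$ Geometry Needs Nonlinear Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gossip averages vectors in $\mathcal O(\sqrt\chi)$ rounds, where $\chi$ is the inverse spectral gap, regardless of the dimension and the number of agents. We ask whether this remains true for composite optimization in $\ell_p$ geometry, $1<p<2$, where gradients are measured in the dual norm $\ell_q$. For protocols that form linear combinations, it does not. Their optimal round complexity is $\Theta(\chi^{1/\beta})$ with $\beta=1+\frac4\pi\arcsin q^{-1/2}$, for example $\Theta(\chi^{3/5})$ when $p=4/3$. A simple nonlinear protocol restores the square root: it reaches accuracy $\delta$ in $\mathcal O(q\sqrt\chi\log\frac1\delta)$ rounds, which is optimal among all deterministic protocols. We use it to build a decentralized accelerated method for $\ell_p$ geometry whose complexity depends on neither the dimension nor the number of agents.

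## 1 Introduction

We study $m$ agents on a connected network who jointly solve

$$\min_{x\in\mathbb R^d}h(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\frac1m\sum_{i=1}^mf_i(x).\tag{1}$$

The smooth loss $f_i$ is private to agent $i$ and may be nonconvex. The convex regularizer $r$ is known to everyone. We write $\chi$ for the inverse spectral gap of the network, $L$ and $M$ for the global and local smoothness, $\mu$ for the strong convexity, and $\kappa_g=L/\mu$.

We first recall the Euclidean theory. Scaman et al. [18] showed that the optimal dependence on the network is $\sqrt\chi$. For Problem (1), Ye, Zhou, Luo and Zhang [24] proposed `DAPG`, which combines Nesterov's acceleration and gradient tracking with the accelerated gossip routine `FastMix` [12]. Their journal version [23] uses $\mathcal O(\sqrt{\kappa_g}\log\frac1\epsilon)$ gradients and $\mathcal O(\sqrt{\kappa_g\chi}\log\frac M\mu\log\frac1\epsilon)$ rounds. Recent lower bounds show that a factor $\log\frac ML$ is unavoidable [10, 21]. Neither $m$ nor $d$ enters these bounds.

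The sparse learning problems that motivate (1) can be much better conditioned in an $\ell_p$ norm with $p<2$. Centralized acceleration extends to such norms with no dependence on $d$ [2, 20]. So one of the two square roots in `DAPG` survives the change of norm. **Does the other?**

The question is specific to composite problems. If $f$ itself is smooth and strongly convex in some norm, its Hessian shows that this norm is within a factor $\sqrt{\kappa_g}$ of a Euclidean one. The logarithm in `DAPG` then already pays for the difference. When the strong convexity comes from $r$, the norm can be far from Euclidean.

The non-Euclidean decentralized analyses we know, such as distributed dual averaging [3], control consensus in another norm and lose a factor depending on $m$ or $d$. By that route, `FastMix` averages in $\mathcal O(\sqrt\chi\log m)$ rounds. The best bound free of $m$ and $d$ that we know is the unaccelerated $\mathcal O(q\chi)$, where $\frac1p+\frac1q=1$. It follows by interpolation, as in the theory of nonlinear spectral gaps [13, 15]. Nonlinear consensus through power means was studied in [9], for a different purpose.

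Our contributions are as follows.

1. We determine the complexity of linear gossip in $\ell_q$. It is $\Theta(\chi^{1/\beta})$ for fixed $q>2$, and the exponent increases from $\frac12$ to $1$ with $q$. The lower bound allows unlimited messages, and coefficients chosen with full knowledge of the graph and the data. A momentum method of fractional order, `FracMix`, attains it.
2. We give a nonlinear protocol, `ClipMix`, which sends two vectors per round and needs $\mathcal O(q\sqrt\chi\log\frac1\delta)$ rounds. This is optimal in $q$, $\chi$ and $\delta$ simultaneously. Thus restricting gossip to linear combinations, which is harmless in $\ell_2$, costs a power of $\chi$ in $\ell_q$.
3. We solve (1) in $\ell_p$ geometry with the gradient complexity of `DAPG`. The number of rounds is $q$ times the Euclidean bound above, plus a term $q\sqrt\chi\log\frac1\epsilon\log\log\frac1\epsilon$.

## 2 Problem Set-up

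### 2.1 Function Properties

Fix $1<p\le2$ and $q=p/(p-1)$. Write $\|\cdot\|$ for the $\ell_p$ norm and $\|\cdot\|_*$ for the $\ell_q$ norm. Enlarging $L$ and $M$ if necessary, assume $0<\mu\le L\le M$.

**Global $L$-smoothness.** The function $f$ is convex, and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Local $M$-smoothness.** Each $f_i$ satisfies $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le M\|x-y\|$.

**$\mu$-strong convexity.** The function $r$ is proper, closed and $\mu$-strongly convex with respect to $\|\cdot\|$.

The proximal step is $Z(s)=\operatorname{argmin}_x\{r(x)+\langle s,x\rangle\}$. Strong convexity gives

$$r(x)+\langle s,x\rangle\ge r(Z(s))+\langle s,Z(s)\rangle+\tfrac\mu2\|x-Z(s)\|^2,\qquad \|Z(s)-Z(s')\|\le\tfrac1\mu\|s-s'\|_*.\tag{2}$$

The setting of [24] is the case $p=2$, after moving $\frac\mu2\|x\|^2$ from the losses into $r$.

### 2.2 Gossip Matrix

The matrix $W\in\mathbb R^{m\times m}$ is symmetric with nonnegative entries, and its nonzero off-diagonal entries are the edges of the network. It satisfies $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$ and $\lambda_2\triangleq\lambda_2(W)<1$. Put

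$$\chi=\frac1{1-\lambda_2},\qquad \Delta=I-W,\qquad \Pi=\frac1m\mathbf 1\mathbf 1^\top .$$

For a function $g$ on a finite set, $\mathbb Eg$ is its mean and $\|g\|_{L^q}=(\mathbb E|g|^q)^{1/q}$.

We use `FastMix` in Chebyshev form. With $T_K$ the Chebyshev polynomial, $\mathrm{FastMix}(g,K)=T_K(2W/\lambda_2-I)g/T_K(2/\lambda_2-1)$. If $\lambda_2=0$, it returns $Wg$.

**Proposition 1.** *For $K\ge1$, $\|\mathrm{FastMix}(g,K)-\Pi g\|_{L^2}\le2e^{-2K/\sqrt\chi}\|g\|_{L^2}$.*

### 2.3 Problem Reformulation

A bold letter $\mathbf b\in\mathbb R^{m\times d}$ has one row $b_i$ per agent, and $\bar b$ is the average row. We set

$$\|\mathbf x\|=\Big(\frac1m\sum_i\|x_i\|^q\Big)^{1/q},\qquad\|\mathbf b\|_*=\Big(\frac1m\sum_i\|b_i\|_*^q\Big)^{1/q}.$$

Thus $\|\mathbf b\|_*^q$ is the sum of $\|g\|_{L^q}^q$ over the columns $g$ of $\mathbf b$. The matrix $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$, and $Z$ acts row by row.

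The communication task inside (1) is averaging. A **$\delta$-mixer** is a deterministic protocol that, for every $d$ and every input $\mathbf b$, outputs $\mathbf b'$ with

$$\|\mathbf b'-\mathbf 1\bar b\|_*\le\delta\|\mathbf b\|_*.$$

In each round, neighbors may exchange arbitrary messages. A $K$-round protocol is a **span protocol** if $b'_i\in\operatorname{span}\{b_j:\operatorname{dist}(i,j)\le K\}$ for all $i$. This includes every polynomial in $W$ of degree at most $K$.

Finally, define

$$\varphi=\arcsin\Big(1-\frac2q\Big),\qquad\beta=2-\frac{2\varphi}\pi=1+\frac4\pi\arcsin\frac1{\sqrt q}\in(1,2].$$

## 3 Decentralized Acceleration in $\ell_p$ Geometry

Algorithm 1 solves Problem (1). It calls $\mathrm{Mix}(\mathbf b,\delta')\triangleq\mathrm{ClipMix}\big(\mathbf b,\lceil\frac{q\sqrt\chi}4\log\frac6{\delta'}\rceil\big)$, given in Algorithm 2. Algorithm 3 is the optimal linear alternative to `ClipMix`.

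**Algorithm 1** $\ell_p$-`DAPG`

1. **Input:** $x_0\in\operatorname{dom}r$, $T$, $\alpha=\frac12\sqrt{\mu/L}$, $\rho=1-\frac\alpha4$, $\delta=\frac{\mu^2}{240M^2}$.
2. Set $\mathbf x_0=\mathbf 1x_0$, $\mathbf a_0=\nabla F(\mathbf x_0)$, $\mathbf s_0=\mathrm{Mix}(\mathbf a_0,\delta\rho^T)$, $\mathbf v_0=Z(\mathbf s_0)$.
3. For $t=1,\dots,T$, with $\tau=\tau(t)$ the largest power of two dividing $t$:
   - $\mathbf y_{t-1}=(1-\alpha)\mathbf x_{t-1}+\alpha\mathbf v_{t-1}$
   - $\mathbf a_t=(1-\alpha)\mathbf a_{t-1}+\alpha\nabla F(\mathbf y_{t-1})$
   - $\mathbf s_t=\mathbf s_{t-\tau}+\mathrm{Mix}(\mathbf a_t-\mathbf a_{t-\tau},\ \delta\rho^{2\tau}/\tau)$
   - $\mathbf v_t=Z(\mathbf s_t)$ and $\mathbf x_t=(1-\alpha)\mathbf x_{t-1}+\alpha\mathbf v_t$
4. **Output:** $\mathbf v_T$.

**Algorithm 2** `ClipMix` (all nonlinear operations are entrywise)

1. **Input:** $\mathbf b$, $K$.
2. Set $\mathbf y=\mathrm{FastMix}(\mathbf b,K)$ and $\boldsymbol\sigma=\big|\mathrm{FastMix}(|\mathbf b|^{q/2},K)\big|^{2/q}$.
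3. **Output:** $\max\{-\boldsymbol\sigma,\min\{\mathbf y,\boldsymbol\sigma\}\}$.

**Algorithm 3** `FracMix`

1. **Input:** $\mathbf b$, $K$, $\eta=\frac{\beta-1}4$, $\mathbf u_{-1}=\mathbf u_0=0$.
2. For $k=1,\dots,K$:
$$\mathbf u_k=\frac{k(k+3)}2\mathbf b-\sum_{j=1}^k(-1)^j\binom\beta j\mathbf u_{k-j}-\eta\Delta(2\mathbf u_{k-1}-\mathbf u_{k-2}).$$
3. **Output:** $\mathbf u_K/\nu_K$, where $\nu_K=\binom{K+\beta+1}{K-1}+\binom{K+\beta}{K-1}$.

### 3.1 Sketch of the Main Proof Techniques

Chebyshev acceleration works because $\Delta$ is self-adjoint on $L^2$. On $L^q$, its numerical range is only confined to a sector of half-angle $\varphi$ [11]. The exterior angle of this sector is $\beta\pi$, and `FracMix` discretizes a time derivative of order $\beta$ to match it. Adapting an iteration to a complex region is classical [4, 16]. Yarotsky [22] recently used contours with a corner to accelerate SGD.

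For the lower bound, we test a protocol on the hypercube against complex product functions. After symmetrization, as in the polynomial method [14, 17], a $k$-round protocol becomes a degree-$k$ polynomial that approximates $(\frac{1+w}2)^n$ on a lens with the same corner. An argument in the style of Szegő [19] then bounds $k$. The closest analysis we know is that of Eskenazis and Ivanisvili [5], who use a lens and Szegő's inequality to bound the Laplacian of low-degree functions on the cube. Here the operator has low degree, and the functions are arbitrary.

`ClipMix` uses the fact that $g\mapsto|g|^{q/2}$ turns an $L^q$ bound into an $L^2$ bound. This is the Mazur-map idea behind Matoušek's extrapolation [13]. Averaging $|g|^{q/2}$ tells each agent how large the mean can be. Clipping at that level removes the rare large errors that $L^2$ does not control.

`ClipMix` does not preserve the mean, so ordinary gradient tracking would retain its errors forever. Algorithm 1 instead rebuilds its tracker from dyadic blocks of time, as in a Fenwick tree [6]. The underlying centralized method is accelerated dual averaging [2, 20].

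### 3.2 Complexity Analysis

The first two lemmas settle the linear case.

**Lemma 1.** *Let $q>2$, and let $n,k$ be integers with $1\le k\le n^{1/\beta}/120$. There are $d\le(k+2)2^n$ and vectors $b_u\in\mathbb R^d$, $u\in\{0,1\}^n$, with $\|b_u\|_*=1$ and the following property. For every $u$, each linear combination $s$ of the vectors $b_v$ with $v$ within Hamming distance $k$ of $u$ satisfies $\|s-\bar b\|_*\ge\frac14$.*

**Lemma 2.** *With $K$ steps, `FracMix` is a span $\delta$-mixer for $\delta=6400\,q^{3/2}\chi K^{-\beta}$.*

The next two lemmas settle the unrestricted case.

**Lemma 3.** *With $K$ rounds, `ClipMix` is a $\delta$-mixer for $\delta=6e^{-4K/(q\sqrt\chi)}$.*

**Lemma 4.** *For every integer $n\ge1$ and $0<\delta\le\frac1{32}$, there is a network with $\chi\le64n^2$ on which every $\delta$-mixer needs more than $\frac{nq}2\log\frac1{4\delta}$ rounds.*

Let $K_{\rm all}(\chi,\delta)$ be the least $K$ such that every network with inverse spectral gap at most $\chi$ has a $K$-round $\delta$-mixer. Define $K_{\rm span}(\chi,\delta)$ in the same way for span protocols.

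**Theorem 1 (Main Theorem).** *For $q>2$ and $\chi\ge1$,*

$$\Big\lfloor\frac{\lfloor\chi\rfloor^{1/\beta}}{120}\Big\rfloor\le K_{\rm span}\big(\chi,\tfrac15\big)\le\Big\lceil\big(32000\,q^{3/2}\chi\big)^{1/\beta}\Big\rceil.$$

*For $q\ge2$, $\chi\ge64$ and $0<\delta\le\frac1{32}$,*

$$\frac{q\sqrt\chi}{32}\log\frac1{4\delta}\le K_{\rm all}(\chi,\delta)\le\Big\lceil\frac{q\sqrt\chi}4\log\frac6\delta\Big\rceil.$$

*Proof.* The upper bounds are Lemmas 2 and 3. For the first lower bound, let $n=\lfloor\chi\rfloor$ and let $W$ be the lazy random walk on $\{0,1\}^n$. Its eigenvalues are $1-j/n$ for $0\le j\le n$, so its inverse spectral gap is $n$, and Lemma 1 applies. For the second, apply Lemma 4 with $n=\lfloor\sqrt\chi/8\rfloor\ge\sqrt\chi/16$. $\square$

A gap that is polynomial in $\chi$ requires very large networks, because $\mathcal O(\sqrt\chi\log m)$ rounds of `FastMix` always suffice. On poorly connected networks, the gap persists as a power of $\log m$.

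**Proposition 2.** *For $q>2$ and infinitely many $m$, there is a network of $m$ agents with $\chi\le28m$ on which every span $\frac15$-mixer needs $\Omega\big(\sqrt m(\log m)^{1/\beta-1/2}\big)$ rounds.*

We now turn to Algorithm 1. Define its centralized counterpart by $\hat x_0=x_0$ and

$$\hat v_t=Z(\bar a_t),\qquad\hat y_t=(1-\alpha)\hat x_t+\alpha\hat v_t,\qquad\hat x_{t+1}=(1-\alpha)\hat x_t+\alpha\hat v_{t+1}.$$

With $x^*$ the minimizer of $h$, the Lyapunov function is

$$V_t=h(\hat x_t)-h(x^*)+D_t,\qquad D_t=r(x^*)-r(\hat v_t)+\langle\bar a_t,x^*-\hat v_t\rangle.$$

Put $N_t=\sqrt{2V_t/\mu}$ and $\mathbf a^*=\nabla F(\mathbf 1x^*)$. By (2) and the strong convexity of $h$, the points $\hat v_t$, $\hat x_t$ and $\hat y_t$ lie within distance $N_t$ of $x^*$.

**Lemma 5.** *Let $t\le T$. If $\|\mathbf a_0\|_*\le A$ and $\|\mathbf a_u-\mathbf a^*\|_*\le A\rho^u$ for all $u\le t$, then $\|\mathbf s_t-\mathbf 1\bar a_t\|_*\le5\delta A\rho^t$.*

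**Lemma 6.** *We have $N_0\le2\kappa_g\sqrt{(h(x_0)-h(x^*))/\mu}$ and*

$$N_{t+1}\le\Big(1-\frac\alpha2\Big)N_t+\frac{2\alpha M}\mu\|\mathbf y_t-\mathbf 1\hat y_t\|.$$

**Theorem 2.** *Let $R=2\kappa_g\sqrt{(h(x_0)-h(x^*))/\mu}+\|\mathbf a_0\|_*/M$. The output of Algorithm 1 satisfies*

$$\|\mathbf v_T-\mathbf 1x^*\|\le\tfrac{17}{16}R\rho^T,\qquad\frac1m\sum_ih(v_{T,i})-h(x^*)\le5MR^2\rho^{2T}.$$

*Let $H=\max\{1,\log(5MR^2/\epsilon)\}$. The second quantity is at most $\epsilon$ after $T$ iterations and $Q$ communication rounds, where*

$$T=\lceil4\sqrt{\kappa_g}H\rceil,\qquad Q=\mathcal O\Big(q\sqrt\chi\Big(\sqrt{\kappa_g}\log\frac{2M}\mu+\log H\Big)H\Big).$$

*The constant is universal. Each iteration uses one local gradient and one call to $Z$, and each round sends two vectors.*

*Proof.* Let $\omega=\frac\mu{16M}\le\frac1{16}$. We prove by induction that

$$\begin{aligned}&\text{(a) }N_t\le R\rho^t,&&\text{(b) }\|\mathbf a_t-\mathbf a^*\|_*\le3MR\rho^t,\\&\text{(c) }\|\mathbf v_t-\mathbf 1\hat v_t\|\le\omega R\rho^t,&&\text{(d) }\|\mathbf x_t-\mathbf 1\hat x_t\|\le2\omega R\rho^t.\end{aligned}$$

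If (b) holds up to time $t$, then Lemma 5 with $A=3MR$ and (2) give (c) at time $t$, since $15\delta M/\mu=\omega$. At $t=0$, (a) is in Lemma 6, (b) follows from $\|x_0-x^*\|\le N_0$, and (d) is trivial.

Assume the claims up to time $t$. Then $\|\mathbf y_t-\mathbf 1\hat y_t\|\le2\omega R\rho^t$. Lemma 6 gives $N_{t+1}\le(1-\frac\alpha2+\frac\alpha4)R\rho^t$, which is (a). Also $\|\mathbf y_t-\mathbf 1x^*\|\le\frac98R\rho^t$, so

$$\|\mathbf a_{t+1}-\mathbf a^*\|_*\le\big(3(1-\alpha)+\tfrac98\alpha\big)MR\rho^t\le3MR\rho^{t+1}.$$

This is (b), and (c) follows. Finally, $2(1-\alpha)+\alpha\rho\le2\rho$ gives (d).

Claims (a) and (c) give the distance bound. Claim (b) and Lemma 5 give $\|\mathbf s_T-\mathbf 1\nabla f(x^*)\|_*\le\frac{49}{16}MR\rho^T$. For $v=Z(s)$, convexity of $f$ and (2) imply

$$h(v)-h(x^*)\le\langle\nabla f(v)-s,v-x^*\rangle\le\big(L\|v-x^*\|+\|s-\nabla f(x^*)\|_*\big)\|v-x^*\|.$$

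Average this over the agents, using the Cauchy–Schwarz inequality and $q\ge2$. The result is at most $\frac{66}{16}\cdot\frac{17}{16}MR^2\rho^{2T}\le5MR^2\rho^{2T}$. The stated $T$ suffices because $\rho^{2T}\le e^{-\alpha T/2}$.

A call with accuracy $\delta'$ costs at most $q\sqrt\chi\log(6/\delta')$ rounds. We have $\log\frac1\rho\le\frac\alpha2$, $\sum_{t\le T}\log\tau(t)\le T$ and $\sum_{t\le T}\tau(t)\le T(1+\log_2T)$. Hence

$$Q\le q\sqrt\chi\Big((T+1)\log\frac6\delta+T+\alpha T(2+\log_2T)\Big).$$

Since $\alpha T\log T=\mathcal O(T+H\log H)$, the bound on $Q$ follows. $\square$

**Remark 1.** Lemma 1 does not depend on how errors are averaged over agents. Every input has norm one, and every agent has error at least $\frac14$.

**Remark 2.** The term $\log H$ is absorbed when $H\le e^{\sqrt{\kappa_g}}$. In that range, $Q$ is $q$ times the bound of [23]. The optimality claims of Theorem 1 concern averaging. We do not claim that the logarithms in $Q$ are optimal.

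## 4 Examples

**Sparse logistic regression.** Take the logistic loss with feature vectors $\xi_j$, and let $r(x)=\sigma_1\|x\|_1+\frac{\sigma_2}2\|x\|_p^2$. Then $\mu=(p-1)\sigma_2$ by [1], and the losses are smooth with constant $\frac14\max_j\|\xi_j\|_q^2$. For features with entries $\pm1$, this is $d^{2/q}/4$, while the Euclidean constant can be $d/4$. The map $Z$ is soft thresholding followed by a rescaled entrywise power. No mixing follows it, so each agent's output keeps its exact zeros.

**Linear losses.** Let $q>2$. On the hypercube, take $f_u(x)=\langle b_u,x\rangle$ with $b_u$ from Lemma 1, and $r(x)=\frac{\|x\|^2}{2(p-1)}$. We may use $\mu=L=M=1$.

For $\Omega(\chi^{1/\beta})$ rounds, any linearly mixed gradient estimate $s$ stays at distance at least $\frac14$ from $\nabla f=\bar b$. This includes the tracker of `DAPG` and the dual variable of [3]. Now $\nabla r(Z(s))=-s$, and $\nabla r$ is uniformly continuous on bounded sets with a modulus depending only on $p$, because $\ell_p$ is uniformly smooth. So $Z(s)$ stays at distance $c_p>0$ from $x^*=Z(\bar b)$. Algorithm 1 gets closer than $c_p$ in $\mathcal O_p(\sqrt\chi)$ rounds. This lower bound does not cover methods that transmit nonlinear functions of the gradients.

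## 5 Conclusion

The $\sqrt\chi$ dependence of `DAPG` carries over to $\ell_p$ geometry with no loss in $m$ or $d$, but no linear averaging routine can supply it. Linear gossip takes $\Theta(\chi^{1/\beta})$ rounds, while one extra vector and a clipping step give the optimal $\Theta(q\sqrt\chi)$. We leave open the exact dependence of linear gossip on $m$ and $d$, and whether the $\log\log\frac1\epsilon$ term in Theorem 2 can be removed.

## References

[1] Ball, K., Carlen, E., & Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115.

[2] Diakonikolas, J. & Guzmán, C. (2024). Complementary composite minimization, small gradients in general norms, and applications. *Math. Program.*

[3] Duchi, J., Agarwal, A., & Wainwright, M. (2012). Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Trans. Autom. Control*, 57.

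[4] Eiermann, M., Niethammer, W., & Varga, R. (1985). A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.*, 47.

[5] Eskenazis, A. & Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 178.

[6] Fenwick, P. (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24.

[7] Fan, K., Glicksberg, I., & Hoffman, A. (1957). Systems of inequalities involving convex functions. *Proc. AMS*, 8.

[8] Helly, E. (1923). Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresber. DMV*, 32.

[9] Kao, H. & Subramanian, V. (2023). Nonlinear consensus for distributed optimization. arXiv:2303.06792.

[10] Kovalev, D., Kupavskii, A., Rogozin, A., & Yarmoshik, D. (2026). On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk*, 81(3).

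[11] Liskevich, V. & Perelmuter, M. (1995). Analyticity of submarkovian semigroups. *Proc. AMS*, 123.

[12] Liu, J. & Morse, A. S. (2011). Accelerated linear iterations for distributed averaging. *Annu. Rev. Control*, 35.

[13] Matoušek, J. (1997). On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102.

[14] Minsky, M. & Papert, S. (1969). *Perceptrons*. MIT Press.

[15] Naor, A. (2013). Comparison of metric spectral gaps. arXiv:1308.2851.

[16] Nevanlinna, O. (1993). *Convergence of Iterations for Linear Equations*. Birkhäuser.

[17] Nisan, N. & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4.

[18] Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., & Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.

[19] Szegő, G. (1925). Über einen Satz von A. Markoff. *Math. Z.*, 23.

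[20] Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.

[21] Yarmoshik, D. & Klimenko, M. (2026). A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.

[22] Yarotsky, D. (2026). Corner gradient descent. *ICLR*. arXiv:2504.12519.

[23] Ye, H., Luo, L., Zhou, Z., & Zhang, T. (2023). Multi-consensus decentralized accelerated gradient descent. *JMLR*, 24.

[24] Ye, H., Zhou, Z., Luo, L., & Zhang, T. (2020). Decentralized accelerated proximal gradient descent. *NeurIPS*.

## A Proof of Propositions

*Proof of Proposition 1.* The polynomial equals $1$ at the eigenvalue $1$. On $[0,\lambda_2]$, its modulus is at most $1/\cosh(K\theta)$, where

$$\theta=\operatorname{arccosh}(2/\lambda_2-1)=2\operatorname{artanh}\sqrt{1-\lambda_2}\ge2/\sqrt\chi .\qquad\square$$

*Proof of Proposition 2.* Let $n\ge120^2$ and $\ell=2^n$. The agents are the triples $(u,j,i)$ with $u\in\{0,1\}^n$, $1\le j\le n$ and $1\le i\le\ell$. Thus $m=n\ell^2$. Assign the following weights:

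- $\frac14$ to the edges $(u,j,i)\sim(u,j,i+1)$;
- $\frac14$ to the crossing edges $(u,j,\ell)\sim(u\oplus e_j,j,\ell)$;
- $\frac1{4n}$ to the edges $(u,j,1)\sim(u,j',1)$ with $j\ne j'$.

The diagonal entries that complete $W$ are at least $\frac12$, so $W\succeq0$.

For $g\in\mathbb R^m$, let $c_u$ be the mean of $g(u,\cdot,1)$. To each cube edge $e=\{u,u'\}$, associate the sequence consisting of $c_u$, the $2\ell$ values of $g$ along $e$, and $c_{u'}$. Let $E_e$ be the sum of its squared increments. Then $E\triangleq\sum_eE_e=4g^\top\Delta g$.

By Cauchy–Schwarz, $(g(u,j,i)-c_u)^2\le\ell E_e$ for agents along $e$, and $(c_u-c_{u'})^2\le3\ell E_e$. The cube Laplacian has spectral gap $2$, so $\sum_u(c_u-\bar c)^2\le\frac32\ell E$. Therefore

$$\sum_{u,j,i}(g(u,j,i)-\bar c)^2\le4\ell^2E+3n\ell^2E\le28n\ell^2\,g^\top\Delta g,$$

which gives $\chi\le28m$.

Give agent $(u,j,i)$ the vector $b_u$ of Lemma 1 with $k=\lfloor n^{1/\beta}/120\rfloor$. On a shortest path, successive crossings are at least $2\ell$ steps apart. So in $2\ell k$ rounds, this agent receives only vectors $b_v$ with $v$ within Hamming distance $k$ of $u$. Finally, $2\ell k=\Omega(\sqrt m\,n^{1/\beta-1/2})$ and $n=\Theta(\log m)$. $\square$

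## B Collection of Lemmas

For $z\in\mathbb C$, let $J(z)=|z|^{q-2}\bar z$, where the bar denotes conjugation. If $\|g\|_{L^q}=1$, then $\mathbb E[gJ(g)]=1$, and Hölder's inequality gives

$$|\mathbb E[(Ag)J(g)]|\le\|Ag\|_{L^q}\quad\text{for every matrix }A.\tag{3}$$

Complex powers use the principal branch.

**Lemma 7** ([11]). *If $g\in\mathbb C^m$ and $\|g\|_{L^q}=1$, then $\lambda=\mathbb E[(\Delta g)J(g)]$ satisfies $|\lambda|\le2$ and lies in the closed sector $|\arg\lambda|\le\varphi$.*

*Proof.* The first claim follows from (3), since $W$ is a contraction of $L^q$. By symmetry,

$$\lambda=\frac1m\sum_{i<j}W_{ij}(g_i-g_j)\big(J(g_i)-J(g_j)\big).$$

Put $\xi=g_i-g_j$ and $z=g_j+t\xi$. For some real $\psi$ depending on $t$,

$$\xi\,\frac{d}{dt}J(z)=|z|^{q-2}|\xi|^2\Big(\frac q2+\Big(\frac q2-1\Big)e^{\mathrm i\psi}\Big).$$

This lies in the sector, because $\sin\varphi=(\frac q2-1)/\frac q2$. The sector is a convex cone, so we may integrate over $t\in[0,1]$ and sum. $\square$

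For the next two lemmas, let $q>2$. Let $\Lambda$ be the closure of the open lens

$$\Lambda^\circ=\Big\{w\ne\pm1:\Big|\arg\frac{1-w}{1+w}\Big|<\varphi\Big\}.$$

It contains $[-1,1]$ and lies in the closed unit disc. Let $\mathcal N$ be the set of numbers $\mathbb E_x[g(1-x)J(g(x))]$, where $g:\{0,1\}\to\mathbb C$ has $\|g\|_{L^q}=1$.

**Lemma 8.** *Every polynomial $P$ satisfies $\sup_\Lambda|P|\le\sup_{\mathcal N}|P|$.*

*Proof.* Let $c=1-2/q=\sin\varphi$. Taking the two values of $g$ to be $e^{\pm(t/q-\mathrm i\psi/2)}/(\cosh t)^{1/q}$ shows that

$$w=\frac{\cosh(ct+\mathrm i\psi)}{\cosh t}\in\mathcal N\qquad(t\ge0,\ \psi\in\mathbb R).$$

This family is invariant under conjugation and negation, and so is $\Lambda^\circ$.

Put $S_\pm=\sinh((1\pm c)t)$. The product $S_+S_-$ increases from $0$ and equals $1$ at some $t_0$. For $0\le t\le t_0$, choose $\psi=\arcsin\sqrt{S_+S_-}$. Then $w$ traces an arc in the closed first quadrant from $1$ to the positive imaginary axis, avoiding $0$.

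We use the identity $\tanh\frac{X+\mathrm iY}2=\frac{\sinh X+\mathrm i\sin Y}{\cosh X+\cos Y}$. For $t>0$, it shows that

$$\frac{1-w}{1+w}=\tanh\frac{(1+c)t+\mathrm i\psi}2\,\tanh\frac{(1-c)t-\mathrm i\psi}2$$

is a positive multiple of $2\sqrt{S_+S_-}-\mathrm i(S_+-S_-)$. Hence

$$\sin\Big|\arg\frac{1-w}{1+w}\Big|=\frac{S_+-S_-}{S_++S_-}=\frac{\tanh ct}{\tanh t}\ge c,$$

by the concavity of $\tanh$. So the arc avoids $\Lambda^\circ$.

The arc and its three reflections form a closed curve in $\mathcal N$ that winds once around $0$ and avoids $\Lambda^\circ$. Since $\Lambda^\circ$ is connected and contains $0$, it lies in a bounded component of the complement of this curve. The maximum principle finishes the proof. $\square$

**Lemma 9.** *If $1\le k\le n^{1/\beta}/120$ and $\deg P\le k$, then $\sup_{w\in\Lambda}\big|P(w)-(\frac{1+w}2)^n\big|>\frac14$.*

*Proof.* Suppose not. Then $|P|\le\frac54$ on $\Lambda$. The function $v=(\frac{w-1}{w+1})^{1/\beta}$ maps the exterior of $\Lambda$ conformally onto the right half-plane and sends $\infty$ to $1$. So $\Phi=\frac{1+v}{1-v}$ has no zeros there, has a simple pole at $\infty$, and has modulus one on $\partial\Lambda$. The maximum principle for $P/\Phi^k$ gives $|P|\le\frac54|\Phi|^k$ outside $\Lambda$.

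Consider the disc $|w-1|\le(2k)^{-\beta}$. At its points outside $\Lambda$ we have $|v|\le\frac1{2k}$, so $|\Phi|^k\le(\frac{2k+1}{2k-1})^k\le3$. Thus $|P(w)-P(1)|\le5$ on the whole disc. Since $(2k)^\beta\le n/60$, the Schwarz lemma gives

$$|P(1-\tfrac4n)-P(1)|\le5\cdot\tfrac4n(2k)^\beta\le\tfrac13.$$

But our assumption makes the left side at least $1-(1-\frac2n)^n-\frac12\ge\frac12-e^{-2}>\frac13$. $\square$

## C Proof of Core Lemmas

### C.1 Proof of Lemma 1

For a function $G$ on $\{0,1\}^n$, let $A_jG(x)$ be the mean of $G(x\oplus v)$ over all $v$ of Hamming weight $|v|=j$. For $C\in\mathbb R^{k+1}$, put $B_C=\sum_{j=0}^kC_jA_j-\Pi$. Call $G$ *symmetric* if it is invariant under permutations of the coordinates.

**A bad function for each $C$.** By Lemmas 8 and 9, some $w\in\mathcal N$ satisfies $|\sum_jC_jw^j-(\frac{1+w}2)^n|>\frac14$. Let $g$ realize $w$, and put $G(x)=\prod_ig(x_i)$. Then $G$ is symmetric and $\|G\|_{L^q}=1$. Since $J$ is multiplicative,

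$$\mathbb E[(A_jG)J(G)]=w^j,\qquad\mathbb E[(\Pi G)J(G)]=\Big(\frac{1+w}2\Big)^n.$$

By (3), $\|B_CG\|_{L^q}>\frac14$.

The matrix $B_C$ is real, and $\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm i\theta}z)|^qd\theta$ is a constant multiple of $|z|^q$. So for some $\theta$, the function $\operatorname{Re}(e^{\mathrm i\theta}G)$ satisfies the same inequality after normalization. We may therefore take $G$ real.

**One mixture for all $C$.** Consider the closed convex sets $\{C:\|B_CG\|_{L^q}\le\frac14\}$, indexed by real symmetric $G$ of unit norm. We have shown that their intersection is empty. The set for the normalized indicator of the origin is compact, because the functions $A_jG$ then have disjoint nonempty supports.

Hence finitely many of these sets have empty intersection. By Helly's theorem [8] in $\mathbb R^{k+1}$, at most $k+2$ of them do. Call their functions $G_l$.

If finitely many convex functions are nowhere simultaneously negative, then some convex combination of them is everywhere nonnegative [7]. This gives probability weights $\pi_l$ with

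$$\sum_l\pi_l\|B_CG_l\|_{L^q}^q\ge4^{-q}\qquad\text{for all }C\in\mathbb R^{k+1}.\tag{4}$$

**The vectors.** Index the coordinates of $\mathbb R^d$ by pairs $(l,x)$, and set $b_u(l,x)=(\pi_l2^{-n})^{1/q}G_l(x\oplus u)$. Then $\|b_u\|_*=1$. For any $u$ and any real coefficients $c_v$,

$$\Big\|\sum_{|v|\le k}c_vb_{u\oplus v}-\bar b\Big\|_*^q=\sum_l\pi_l\,\mathbb E_x\Big|\sum_{|v|\le k}c_vG_l(x\oplus v)-\mathbb EG_l\Big|^q.$$

The right side is convex in $c$ and invariant under permutations of the cube coordinates. Averaging $c$ over these permutations therefore does not increase it. After averaging, $c_v$ depends only on $|v|$, and (4) applies. $\square$

### C.2 Proof of Lemma 2

It suffices to treat one column. In this proof, $\|\cdot\|$ is the operator norm on complex $L^q$. For $|z|<1$, put

$$\zeta=1-z,\qquad D(z)=\zeta^\beta I+\eta(1-\zeta^2)\Delta .$$

Note that $\operatorname{Re}\zeta\ge1-|z|>0$, $|\zeta|<2$ and $|1-\zeta^2|=|2z-z^2|\le3$.

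**A resolvent bound.** Let $\lambda\ne0$ be as in Lemma 7, and put $\vartheta=\frac\pi2-|\arg\zeta|$. Since $(\beta-1)\frac\pi2+\varphi=\frac\pi2$, we have $|\arg(\zeta^{\beta-1}/\lambda)|\le\frac\pi2-(\beta-1)\vartheta$. Using the concavity of the sine, $\sin\vartheta=\operatorname{Re}\zeta/|\zeta|$ and $|\zeta|^{\beta-2}\ge\frac12$, we get

$$\operatorname{Re}\frac{\zeta^{\beta-1}}\lambda\ge\frac{|\zeta|^{\beta-1}}2(\beta-1)\sin\vartheta\ge\eta\operatorname{Re}\zeta.$$

So the scalar $D_\lambda=\zeta^\beta+\eta(1-\zeta^2)\lambda$ satisfies

$$\frac{|D_\lambda|}{|\lambda\zeta|}\ge\operatorname{Re}\Big(\frac{\zeta^{\beta-1}}\lambda+\frac\eta\zeta-\eta\zeta\Big)\ge\frac{\eta\operatorname{Re}\zeta}{|\zeta|^2}.$$

It follows that

$$|\zeta|^\beta\le|D_\lambda|+3\eta|\lambda|\le\frac{4|\zeta|}{\operatorname{Re}\zeta}|D_\lambda|.$$

This also holds for $\lambda=0$. By (3), every unit vector $g$ has $\|D(z)g\|_{L^q}\ge|D_\lambda|$ for its own $\lambda$. Hence $D(z)$ is invertible, and

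$$\|\zeta^\beta D(z)^{-1}\|\le\frac{4|\zeta|}{\operatorname{Re}\zeta}.\tag{5}$$

**The generating function.** Write $\mathbf u_k=U_k\mathbf b$, where $U_k$ is a polynomial in $\Delta$ of degree less than $k$. Since $\sum_k\frac{k(k+3)}2z^k=(1-\zeta^2)\zeta^{-3}$, the recurrence says that the $U_k$ are the Taylor coefficients of

$$U(z)=(1-\zeta^2)\zeta^{-3}D(z)^{-1}.$$

This function is holomorphic in the unit disc, and $\eta\Delta U(z)=\zeta^{-3}(I-\zeta^\beta D(z)^{-1})$. By (5),

$$\eta\|\Delta U(z)\|\le\frac5{|1-z|^2(1-|z|)}.$$

The mean of $|1-z|^{-2}$ on the circle $|z|=\varrho$ is $(1-\varrho^2)^{-1}$. Cauchy's formula with $\varrho=\frac K{K+2}$ therefore gives

$$\eta\|\Delta U_K\|\le\frac{5\varrho^{-K}}{(1-\varrho)^2}\le\frac{5e^2(K+2)^2}4\le84K^2.$$

On constant vectors, $U(z)$ acts as $z(\zeta^{-3-\beta}+\zeta^{-2-\beta})$. So $U_K\mathbf 1=\nu_K\mathbf 1$, and

$$\nu_K\ge\frac{\Gamma(K+2+\beta)}{\Gamma(K)\Gamma(3+\beta)}\ge\frac{K^{2+\beta}}{24}.$$

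Here we used $\Gamma(K+a)\ge K^a\Gamma(K)$ for $a\ge1$, which follows from log-convexity. Also $1/\eta\le\pi\sqrt q$. Thus $P_K=U_K/\nu_K$ satisfies $P_K\Pi=\Pi$ and $\|\Delta P_K\|\le6400\sqrt q\,K^{-\beta}$.

**Using the spectral gap.** The matrix $W^t-\Pi$ has norm at most $\lambda_2^t$ on $L^2$ and at most $2$ on $L^\infty$. The Riesz–Thorin theorem gives $\|W^t-\Pi\|\le2\lambda_2^{2t/q}$. Hence $X=\sum_{t\ge0}(W^t-\Pi)$ satisfies

$$\|X\|\le\frac2{1-\lambda_2^{2/q}}\le q\chi,\qquad X\Delta=I-\Pi.$$

So $\|P_K-\Pi\|=\|X\Delta P_K\|\le6400\,q^{3/2}\chi K^{-\beta}$. $\square$

### C.3 Proof of Lemma 3

Consider one column $g$ of $\mathbf b$, with the corresponding columns $y$ and $\sigma$. By homogeneity, assume $\|g\|_{L^q}=1$. Put $\gamma=2e^{-2K/\sqrt\chi}$ and $\sigma_0=(\mathbb E|g|^{q/2})^{2/q}$. Then $|\mathbb Eg|\le\sigma_0\le1$.

Let $w=\mathrm{FastMix}(|g|^{q/2},K)$. Since $2/q\le1$, we have $|\sigma_i-\sigma_0|\le|w_i-\mathbb E|g|^{q/2}|^{2/q}$. The function $|g|^{q/2}$ has $L^2$ norm one, so Proposition 1 gives $\|\sigma-\sigma_0\|_{L^q}\le\gamma^{2/q}$.

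Let $z$ be $y$ clipped to $[-\sigma_0,\sigma_0]$. This interval contains $\mathbb Eg$, so $|z_i-\mathbb Eg|\le\min\{2,|y_i-\mathbb Eg|\}$. Therefore

$$\|z-\Pi g\|_{L^q}^q\le2^{q-2}\|y-\Pi g\|_{L^2}^2\le2^{q-2}\gamma^2.$$

The output of agent $i$ differs from $z_i$ by at most $|\sigma_i-\sigma_0|$. The total error is thus at most $3\gamma^{2/q}\le6e^{-4K/(q\sqrt\chi)}$. Summing $q$-th powers over the columns proves the lemma. $\square$

### C.4 Proof of Lemma 4

Put $B=\lfloor q\log\frac1{4\delta}\rfloor\ge4$ and $N=n(B+1)-1$. Take layers $0,\dots,N$, where layer $j$ has $m_j=n^{N-j}(n+1)^j$ agents. Join every agent of layer $j$ to every agent of layer $j+1$ with weight $1/(4m_{j+1})$.

Except at the ends, the walk moves up with probability $P_+=\frac14$ and down with probability $P_-=\frac n{4(n+1)}$. The diagonal entries of $W$ lie in $[\frac12,\frac78]$, so $W\succeq0$.

A vector supported on one layer with zero sum is an eigenvector, with eigenvalue at most $\frac78$. For vectors constant on each layer, $\Delta$ acts on the successive differences as the tridiagonal Toeplitz matrix with entries $(-P_-,\,P_++P_-,\,-P_+)$. Its eigenvalues are

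$$P_++P_--2\sqrt{P_+P_-}\cos\frac{\pi j}{N+1}\ge\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\ge\frac1{16(n+1)^2}.$$

Hence $\chi\le64n^2$.

Group the layers into $B+1$ blocks of $n$ consecutive layers. The block sizes grow by the factor $(1+\frac1n)^n\in[2,e]$. So the top block holds at least half of the agents, and the bottom block holds a fraction at least $e^{-B}/2>(2\delta)^q$. These two blocks are $n(B-1)+1$ steps apart.

Take $d=1$, and let the input be the indicator of the top block. Within $n(B-1)$ rounds, the bottom block cannot distinguish this input from zero, on which a mixer must output zero. The error then exceeds $\frac12\cdot2\delta=\delta$, although the input has norm at most one. So more than $n(B-1)\ge\frac{nq}2\log\frac1{4\delta}$ rounds are needed. $\square$

### C.5 Proof of Lemma 5

Let $\tau_0<\tau_1<\cdots$ be the powers of two in the binary expansion of $t$. Put $t_0=t$ and $t_{j+1}=t_j-\tau_j$, so that $\tau(t_j)=\tau_j$. Then $\mathbf s_t-\mathbf 1\bar a_t$ is the sum of the errors of the initial call and of the calls at the positive times $t_j$.

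Since $t-t_{j+1}<2\tau_j$, we have $\|\mathbf a_{t_j}-\mathbf a_{t_{j+1}}\|_*\le2A\rho^{t-2\tau_j}$. By Lemma 3, the error at time $t_j$ is at most $2\delta A\rho^t/\tau_j$. These errors sum to at most $4\delta A\rho^t$. The initial call adds at most $\delta A\rho^T\le\delta A\rho^t$. $\square$

### C.6 Proof of Lemma 6

Write $x,y,v,x^+,v^+$ for $\hat x_t,\hat y_t,\hat v_t,\hat x_{t+1},\hat v_{t+1}$. Let $l(z)=f(y)+\langle\nabla f(y),z-y\rangle$, so that $l\le f$. By local smoothness,

$$\bar a_{t+1}=(1-\alpha)\bar a_t+\alpha(\nabla f(y)+\xi),\qquad\|\xi\|_*\le M\|\mathbf y_t-\mathbf 1y\|.$$

Since $x^+-y=\alpha(v^+-v)$, the smoothness of $f$ and the convexity of $r$ give

$$h(x^+)\le(1-\alpha)h(x)+\alpha\big(l(v^+)+r(v^+)\big)+\frac{L\alpha^2}2\|v^+-v\|^2.$$

By (2),

$$D_{t+1}\le(1-\alpha)\Big(D_t-\frac\mu2\|v^+-v\|^2\Big)+\alpha\big(r(x^*)-r(v^+)+\langle\nabla f(y)+\xi,x^*-v^+\rangle\big).$$

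We add these inequalities and use $L\alpha^2\le(1-\alpha)\mu$ and $l(x^*)\le f(x^*)$. This gives $V_{t+1}\le(1-\alpha)V_t+\alpha\|\xi\|_*N_{t+1}$, that is,

$$N_{t+1}^2\le(1-\alpha)N_t^2+\frac{2\alpha}\mu\|\xi\|_*N_{t+1}.$$

Hence $N_{t+1}\le\sqrt{1-\alpha}\,N_t+\frac{2\alpha}\mu\|\xi\|_*$, which implies the recursion.

For the initial bound, note that $x^*=Z(\nabla f(x^*))$ and $\bar a_0=\nabla f(x_0)$. By (2),

$$D_0\le\langle\nabla f(x_0)-\nabla f(x^*),x^*-\hat v_0\rangle-\frac\mu2\|x^*-\hat v_0\|^2\le\frac{L^2\|x_0-x^*\|^2}{2\mu}\le\kappa_g^2\big(h(x_0)-h(x^*)\big).$$

So $V_0\le2\kappa_g^2(h(x_0)-h(x^*))$, as required. $\square$
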